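\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fc}{F_{\mathrm{core}}}

\begin{document}
\title{The price of fixing a stochastic queue core on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a stochastic queue core, which fixes in advance where a mobile server meets each client, is compared with the best rule that chooses each meeting point after seeing the state of the queue. Let
$$\kappa=\max_{z>0}\frac{e^z-1-z+2\sqrt{e^z-1-z}}{e^z-1}\approx 1.419 .$$
If the server returns home after each client, the worst ratio of the two optimal costs is exactly $\kappa$. If it travels directly between meeting points, the ratio is bounded by an absolute constant, and its worst value over instances of normalized cost at least $L$ is $\kappa+\Theta(L^{-1/2})$ as $L\to\infty$. In both models $\kappa$ is approached on every tree with at least two demand vertices.
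\end{abstract}

\section{Introduction}
A core of a tree is a path of least total weighted distance to the vertices, and it can be found in linear time by the method of Morgan and Slater \cite{MS}. Berman, Larson and Chiu \cite{BLC} located a mobile server which operates as an $M/G/1$ queue and returns home after every call.

Zaferanieh and Fathali \cite{ZF} joined these subjects in the stochastic queue core problem. Each client goes to the nearest point of a path, and a server moves along the path to meet the clients in their order of arrival. A longer core shortens the clients' trips but congests the server. The problem was developed further by Moshtagh et al.\ \cite{MFSM} and by Fathali and Zaferanieh \cite{FZ}. In these models the meeting point depends only on the client's address. Cachon, Cetin and Yu \cite{CCY} allow service anywhere within a given distance of the address, and determine when a fixed route gives the optimal order of delay.

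Static and dynamic control have been compared for queues without travel. Threshold admission rules go back to Naor \cite{N}, and their Brownian counterpart was treated by Harrison and Taksar \cite{HT}. Besbes, Elmachtoub and Sun \cite{BES} proved universal guarantees for static prices in loss systems. The closest result known to us is that of Bergquist and Elmachtoub \cite{BE}: in an $M/M/1$ queue, one price together with a cutoff on the queue length earns half of the optimal profit. Their policy still observes the queue, and without the cutoff their objective admits no constant guarantee.

In this paper we ask how much is lost by having a fixed core at all. A dispatcher could send the server to the client's door when the queue is short, and ask the client to travel when it is long. A core uses no such information, its service times are not exponential, and consecutive service times are dependent. Nevertheless, if $\Fc$ is the cost of the best core, $F^*$ that of the best rule and $\lambda$ the arrival rate, then
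$$\frac{\Fc}{F^*}\le\kappa+K\min\Big\{1,\frac1{\sqrt{\lambda F^*}}\Big\}$$
for an absolute constant $K$. The constant $\kappa$ cannot be lowered on any tree with two or more demand vertices, and the order of the second term cannot be lowered even on paths with three vertices. For the returning server of \cite{BLC} the second term is absent. The cores here are subtrees, and they are paths when the server is confined to a path as in \cite{ZF}.

The model is stated in Section 2 and its basic properties in Section 3. Section 4 treats the returning server. Section 5 constructs a core for the server of \cite{ZF} and gives the extremal examples.

\section{Problem formulation}
Let $T$ be a finite tree, regarded as the set of all points of its edges, with distance $d$ and diameter $\Delta$. The path from $x$ to $y$ is written $[x,y]$. Clients $j\in\mathbb Z$ arrive in a Poisson stream of rate $\lambda$, and $A_j$ is the time between arrivals $j-1$ and $j$. Their addresses $Y_j$ are independent of each other and of the arrival times, and equal the vertex $v_i$ with probability $w_i$. By $Y,Y'$ we denote further independent addresses. The speed is one. As in Sections 4 and 5 of \cite{ZF}, the non-travel service time is zero.

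A \emph{rule} is a random sequence of meeting points $M_j\in T$ such that $(A_j,Y_j,M_j)$ is stationary and $(A_j,Y_j)$ is independent of $(A_i,Y_i,M_i)_{i<j}$. So $M_j$ is chosen when client $j$ arrives, using the entire history and any randomization. Service is first come first served. With service times $S_j$, the waiting times are
$$W_j=\sup_{k\ge0}\sum_{i=j-k}^{j-1}(S_i-A_{i+1})=(W_{j-1}+S_{j-1}-A_j)^+ .$$
Note that $Y_j$ is independent of $(W_j,M_{j-1})$. Let $R=\E d(M_j,Y_j)$ be the mean trip of a client and let $c\ge0$ be its price.

The \emph{roaming} server has $S_j=d(M_{j-1},M_j)$ and cost
$$F=\E W_j+\E S_j+cR .$$
This is the response time objective of \cite{ZF} divided by its weight $\beta$, with $c=(1-\beta)/\beta$. We use the actual mean wait in place of the $M/G/1$ formula of \cite{ZF}, because consecutive trips share an endpoint. The same dependence occurs in the disk queues of Coffman and Hofri \cite{CH}. The \emph{returning} server has a home $r\in T$, service times $S_j=2d(r,M_j)$ and cost $F=\E W_j+\frac12\E S_j+cR$.

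A \emph{core} is a nonempty closed connected set $C\subseteq T$, which for the returning server contains the home. It defines the rule in which $M_j$ is the point of $C$ nearest to $Y_j$. Its cost is $F(C)$ and its mean client trip is $R_C$. The infimum of the cost over cores is $\Fc$, and the infimum over all rules is $F^*$.

Multiplying all lengths and times by $\lambda$ multiplies every cost by $\lambda$. \emph{In the lemmas and proofs we therefore take $\lambda=1$.}

The function whose maximum is $\kappa$ tends to $\sqrt2$ at $0$ and to $1$ at $\infty$, and it exceeds $1.419$ at $z=0.35$. Also $e^z-1-z\le z(e^z-1)/2$ gives $2\sqrt{e^z-1-z}\le z+e^z-1$. Hence the maximum is attained and $\sqrt2<\kappa\le2$.

For the roaming server, $T$ is rooted at a weighted median $r$. For a point $e$ inside an edge, $w_e\le\frac12$ is the weight of the side of $e$ away from $r$. For a measurable $\theta:T\to[0,1]$ we use the terms in Table~\ref{terms}, where integrals are with respect to length. A subscript $C$ means $\theta=\one_C$. Thus $d_C(x,y)$ is the distance between the points of $C$ nearest to $x$ and $y$. Observe that $R_C\ge\int_{T\setminus C}w_e$, with equality if $r\in C$.

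\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
$d_\theta(x,y)=\int_{[x,y]}\theta$ & weighted distance\\
$s_\theta(x)=\E d_\theta(x,Y)$ & mean distance to the next client\\
$m_\theta=\E d_\theta(Y,Y')=\int_T2w_e(1-w_e)\theta(e)$ & load\\
$\delta_\theta(x,y)=d_\theta(x,y)+s_\theta(y)-s_\theta(x)$ & directed distance\\
$\sigma_C=\frac12\E\,\delta_C(Y,Y')^2$ & half the second moment\\
$I_C=1-m_C,\quad Q_C=\sigma_C/I_C$ & idle fraction and delay term
\end{tabular}
\caption{Notation for the roaming server.}\label{terms}
\end{table}

\section{Properties}
In this section the cost of a core is estimated, and a test function for bounding the cost of any rule is built. The directed distance is an instance of the martingale correction of Gordin \cite{G}. Its mean does not depend on where the server stands.

\begin{lem}\label{dir}
The number $\delta_\theta(x,y)$ is the integral along $[x,y]$ of $2(1-w_e)\theta(e)$ where the motion is away from $r$, and of $2w_e\theta(e)$ where it is toward $r$. It lies in $[0,2\Delta]$ and satisfies the triangle inequality, with equality along a path. Moreover $\E\delta_\theta(x,Y)=m_\theta$ for every $x$.
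\end{lem}
\begin{proof}
The derivative of $s_\theta$ at $e$ in the direction away from $r$ is $(1-2w_e)\theta(e)$. The terms $s_\theta$ cancel in the triangle inequality. Finally, $\E\delta_\theta(x,Y)=s_\theta(x)+m_\theta-s_\theta(x)$.
\end{proof}

\begin{lem}\label{bal}
Consider a rule with $\E W_j<\infty$, for either server. Let $f(v,x)$ be continuously differentiable in $v$, with $f(0,\cdot)$ and $f_v$ bounded. Then
$$\E f(W_j+S_j,M_j)=\E\big[f(W_j,M_{j-1})+f_v(W_j,M_{j-1})\one\{W_j>0\}\big].$$
If $\E W_j^2<\infty$, linear growth of $f_v$ is allowed. In particular, $\E S_j=\Pr(W_j>0)<1$.
\end{lem}
\begin{proof}
For an exponential variable $A$ of mean one,
$$f(v,x)-\E f((v-A)^+,x)=\int_0^vf_v(v-t,x)e^{-t}dt=\E\big[f_v(v-A,x)\one\{A<v\}\big].$$
Put $(v,x)=(W_{j-1}+S_{j-1},M_{j-1})$ and use stationarity. For the last claim take $f=v$ and note that $A_j$ is unbounded.
\end{proof}

\begin{lem}\label{core}
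For the roaming server, $F(C)=\infty$ if $m_C\ge1$. If $m_C<1$, then $\Pr(W_j>\Delta+x)\le e^{-I_Cx/(2\Delta)}$ for $x\ge0$, and
$$Q_C+cR_C\le F(C)\le Q_C+cR_C+m_C+\sqrt{m_CQ_C}.$$
\end{lem}
\begin{proof}
The first claim follows from Lemma~\ref{bal}. Let $m_C<1$ and drop the subscript $C$.

For the tail we follow Kingman \cite{K}. A sum of consecutive $S_i$ exceeds the corresponding sum of $Z_i=\delta(Y_i,Y_{i-1})$ by at most $\Delta$. With $\gamma=I/(2\Delta)$, Lemma~\ref{dir} and $e^x\le1+x+x^2$ on $[0,1]$ give
$$\E[e^{\gamma Z_i}\mid Y_i,Y_{i+1},\dots]\le1+\gamma m(1+I)\le1+\gamma=1/\E e^{-\gamma A_{i+1}} .$$
So $\exp\big(\gamma\sum_{i=j-k}^{j-1}(Z_i-A_{i+1})\big)$ is a supermartingale in $k$, and the maximal inequality gives the tail bound.

Now apply Lemma~\ref{bal} to $f=(v+s(x))^2/2$. Put $U=W_j+s(Y_{j-1})$, so that $\E U=\E W_j+\E S_j$ and $W_j+S_j+s(M_j)=U+\delta(Y_{j-1},Y_j)$. We obtain $m\E U+\sigma=\E[U\one\{W_j>0\}]$, that is,
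$$\E U=Q+\frac1I\,\E\big[s(Y_{j-1})\one\{W_j=0\}\big].$$
The last term is nonnegative. Since $\Pr(W_j=0)=I$, the Cauchy--Schwarz inequality bounds it by $m+\sqrt{m\operatorname{Var}s(Y)/I}$. By symmetry, $2\sigma=\E d_C(Y,Y')^2+2\operatorname{Var}s(Y)$, so $\operatorname{Var}s(Y)\le\sigma$.
\end{proof}

The constant $\kappa$ enters through the following inequality for the $M/M/1/N$ queue.

\begin{lem}\label{mm1}
Let $\rho,a>0$ and let $N\ge0$ be an integer. Put $\pi_n=\rho^n/\sum_{i=0}^N\rho^i$, $L_N=\sum_{n=0}^Nn\pi_n$ and $B_N=\rho\pi_N$. Then
$$\kappa(L_N+aB_N)\ge2\sqrt a-1+a(\rho-1).$$
\end{lem}
\begin{proof}
Write $L,B$ for $L_N,B_N$. Direct summation gives
\begin{equation}\label{id}
(1-\rho)L+(N+1)B=\rho .
\end{equation}

First let $\rho=1+\eps>1$, and put $y=(N+1)\ln\rho$. Then $B=\eps/(1-e^{-y})$, and (\ref{id}) gives
$$\frac y{1-e^{-y}}=L\ln\rho+\frac{\rho\ln\rho}\eps\le\eps L+1+\frac\eps2 .$$
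Choose $z>0$ with $a\eps^2=e^z-1-z$. Since $e^{z-y}\ge1+z-y$,
$$\eps\Big(L+\frac12+aB\Big)\ge\frac{y+e^z-1-z}{1-e^{-y}}-1\ge e^z-1\ge\frac{a\eps^2+2\eps\sqrt a}\kappa .$$
The claim follows because $\kappa\le2$.

Now let $\rho\le1$ and $\bar\rho=1-\rho$. The sequence $\pi_k$ is convex, so its average over a centred subinterval of $\{0,\dots,N-1\}$ is at most its average over the whole interval. Hence, for $n<N/2$,
$$\pi_n-\pi_{N-n}=\bar\rho\sum_{k=n}^{N-n-1}\pi_k\le\frac{\bar\rho(N-2n)}N ,$$
and therefore
$$N-2L=\sum_{n<N/2}(N-2n)(\pi_n-\pi_{N-n})\le\frac{\bar\rho(N+1)(N+2)}6 .$$
With $x=N(N+1)/2$ we have $L\ge x\pi_N$, so by the Cauchy--Schwarz inequality
$$\bar\rho L+B\ge\pi_N(\bar\rho x+\rho)(\rho+\bar\rho)\ge\bar\rho B(\sqrt x+1)^2\ge\frac{\bar\rho B(N+1)(N+2)}2 .$$
Thus $(N-2L)B\le(\bar\rho L+B)/3$. By (\ref{id}) and $\kappa>\sqrt2$,
$$(\kappa L+1)(\kappa B+\bar\rho)-1=(\kappa^2L-N)B+(\kappa-1)(\bar\rho L+B)\ge0 .$$
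It follows that $(\kappa L+1)+a(\kappa B+\bar\rho)\ge2\sqrt a$.
\end{proof}

This inequality yields a test function for arbitrary service times. For $H>0$ let $\zeta_H(x)=\int_0^x\min\{t,H\}\,dt$.

\begin{lem}\label{test}
Let $p,H,\Sigma,\Gamma>0$ and $\eps\in\mathbb R$ satisfy $\Sigma>\eps H$ and
$$\kappa\Gamma\le2\sqrt{p(\Sigma-\eps H)}-H+p\eps .$$
Then on $[0,\infty)$ there are a convex function $\Phi$, with continuous derivative $\varphi$ taking values in $[0,p]$, and a nonincreasing function $g$, such that for $u,x\ge0$:
\begin{enumerate}
\item[(a)] $\Phi(u+x)-\Phi(u)\ge\varphi(u)x+g(u)\zeta_H(x)/\Sigma$;
\item[(b)] $u+\eps\varphi(u)+g(u)\ge\Gamma$;
\item[(c)] $g$ has Lipschitz constant at most $1+\eps^+\Gamma/\Sigma$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\nu=\Sigma/H-\eps$, $\rho=\Sigma/(H\nu)$, $a=p\nu/H$ and $t=\Gamma/H$. The hypothesis reads $\kappa t\le2\sqrt a-1+a(\rho-1)$. So $t\le L_N+aB_N$ for all $N$, by Lemma~\ref{mm1}. Define
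$$\psi_0=0,\qquad\rho\psi_{n+1}=\psi_n+t-n .$$
Multiplying by $\rho^n$ and summing gives $\psi_{N+1}=(t-L_N)/B_N\le a$.

The differences $\gamma_n=\psi_{n+1}-\psi_n$ satisfy $\gamma_0=t/\rho>0$ and $\gamma_n=(\gamma_{n-1}-1)/\rho$, so they form a monotone sequence. If all were positive they would be summable and tend to zero, which the recursion forbids. So they decrease, and there is a first $N$ with $\gamma_N\le0$. Replace $\psi_n$ by $\psi_N$ for $n>N$. The new sequence is concave and nondecreasing, with values in $[0,a]$. The numbers $\chi_n=n+\rho\psi_{n+1}-\psi_n$ equal $t$ for $n<N$. They increase by $-\rho\gamma_N\ge0$ at $n=N$ and by $1$ at each later step.

Let $\varphi$ interpolate linearly the values $\varphi(nH)=H\psi_n/\nu$, let $\Phi$ be a primitive of $\varphi$, and put
$$g(u)=\Sigma\,\big(\varphi(u+H)-\varphi(u)\big)/H .$$
As $\varphi$ is concave and nondecreasing, $g$ is nonincreasing and $\varphi(u+x)-\varphi(u)\ge\min\{x,H\}g(u)/\Sigma$. Integration gives (a). The function $u+\eps\varphi(u)+g(u)$ equals $H\chi_n$ at $nH$ and is linear in between, which gives (b). It is also nondecreasing, so $0\ge g'\ge-1-\eps^+\varphi'(0)$. Since $\varphi'(0)=t/(\rho\nu)=\Gamma/\Sigma$, this gives (c).
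\end{proof}

\section{Queue core problem with a returning server}
For the returning server the offered trips are independent, and Lemma~\ref{test} applies without loss.

\begin{thm}\label{ret}
For the returning server, and for every tree, home, arrival rate and price, some ball $C$ around the home satisfies $F(C)\le\kappa F^*$.
\end{thm}
\begin{proof}
Put $D=2d(r,Y_j)$ and assume $\E D>0$, the other case being trivial. Every rule has $D-S_j\le2d(M_j,Y_j)$. If $c\le1$, this gives $F\ge c\,\E D/2=F(\{r\})$. So let $c>1$ and $p=(c-1)/2$. Then
\begin{equation}\label{retlow}
F\ge\tfrac12\E D+\E W_j+2pR .
\end{equation}

For the ball $C$ of radius $h/2$ put
$$I=1-\E\min\{D,h\},\qquad\sigma=\tfrac12\E\min\{D,h\}^2,\qquad m'=\E(D-h)^+ .$$
If $I>0$, the Pollaczek--Khinchine formula gives $F(C)=\frac12\E D+\sigma/I+pm'$. The quantity $pI^2-\sigma-hI$ is positive at $h=0$. It is negative when $I$ reaches zero or, if that never happens, for large $h$. Choose $h>0$ at which it vanishes and $I>0$.

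Take $H=h$, $\Sigma=\E\zeta_h(D)=\sigma+hm'$ and $\eps=\E D-1=m'-I$. Then $\Sigma-\eps H=pI^2$, so Lemma~\ref{test} applies with
$$\kappa\Gamma=2pI-h+p(m'-I)=\sigma/I+pm' .$$
For any rule of finite cost, $\Phi(W_j+D)\le\Phi(W_j+S_j)+2p\,d(M_j,Y_j)$. Since $D$ is independent of $W_j$, Lemmas~\ref{bal} and~\ref{test} give
$$2pR\ge\E[\Phi(W_j+D)-\Phi(W_j)-\varphi(W_j)]\ge\E[\eps\varphi(W_j)+g(W_j)]\ge\Gamma-\E W_j .$$
By (\ref{retlow}), $F\ge\frac12\E D+\Gamma\ge F(C)/\kappa$.
\end{proof}

Only distances from the home were used, so Theorem~\ref{ret} holds on every network.

\section{Algorithm for the roaming server}
Two new difficulties arise for the roaming server. Removing a unit of load at $e$ costs $c/(2(1-w_e))$, which varies over the tree. Also, the second moment of the next trip depends on the position of the server, which the rule controls. The second difficulty is met by evaluating the test function one fictitious client ahead, in the spirit of the perturbed test functions of Kushner \cite{Ku}.

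\begin{lem}\label{ahead}
Consider a rule with $\E W_j<\infty$ and a weight $\theta$. Put
$$U=W_j+s_\theta(M_{j-1}),\quad D_1=\delta_\theta(M_{j-1},Y_j),\quad U_1=U+D_1,\quad D_2=\delta_\theta(Y_j,Y').$$
Let $\Phi$ be convex, with continuous derivative $\varphi$ taking values in $[0,p]$.
\begin{enumerate}
\item[(a)] $p\,\E\delta_\theta(M_j,Y_j)\ge\E\big[\Phi(U_1+D_2)-\Phi(U_1)-\varphi(U_1)\one\{W_j>0\}\big]$.
\item[(b)] Suppose that $\theta\equiv1$, that $M_j\in[M_{j-1},Y_j]$, and that $M_j=Y_j$ whenever $W_j\le b_0$, where $b_0\ge0$. Then the reverse of (a) holds with $\varphi(b_0)$ in place of $p$.
\item[(c)] $D_2$ is independent of $(W_j,M_{j-1})$, $\E[D_2\mid W_j,M_{j-1},Y_j]=m_\theta$, and $\E[D_1\zeta_H(D_2)]\le4m_\theta\E\zeta_H(D_2)$.
\end{enumerate}
\end{lem}
\begin{proof}
Drop the subscript $\theta$, and apply Lemma~\ref{bal} to $f(v,x)=\E\Phi(v+s(x)+\delta(x,Y'))$. The right side is $\E[\Phi(U_1)+\varphi(U_1)\one\{W_j>0\}]$. Since $d\ge d_\theta$, the left side is at least $\E\Phi(X)$, where
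$$X=U+\delta(M_{j-1},M_j)+\delta(M_j,Y').$$
Put $\xi=\delta(M_j,Y_j)+\delta(Y_j,Y')-\delta(M_j,Y')$. By Lemma~\ref{dir},
$$\xi\ge0,\qquad\E\xi=\E\delta(M_j,Y_j),\qquad X+\xi\ge U_1+D_2 .$$
So $\Phi(U_1+D_2)\le\Phi(X)+p\xi$, which proves (a).

In case (b) the left side equals $\E\Phi(X)$, and $X+\xi=U_1+D_2$. Also $\xi=0$ unless $X>b_0$. So $\Phi(U_1+D_2)\ge\Phi(X)+\varphi(b_0)\xi$.

The first two claims of (c) follow from the definition of a rule and Lemma~\ref{dir}. For the third, averaging the triangle inequality gives $\delta(y,Y')\le m+\E[\delta(Y,Y')\mid Y']$ for each $y$. The function $\zeta_H$ is convex and $\zeta_H(2x)\le4\zeta_H(x)$, so $\zeta_H(x+x')\le2\zeta_H(x)+2\zeta_H(x')$. Jensen's inequality now gives $\E\zeta_H(\delta(y,Y'))\le4\E\zeta_H(D_2)$. Condition on $(M_{j-1},Y_j)$ and use $\E D_1=m$.
\end{proof}

The varying prices are handled by the order in which the core is grown. Heavy edges are added by decreasing weight. Light edges, whose prices are nearly equal, are added by distance. The dividing weight is a parameter $\eta\in(0,\frac12]$.

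\medskip\noindent\textbf{Algorithm [GROW]}
\begin{enumerate}
\item Set $C=\{r\}$, $\tau=\frac12$ and $h=0$. Throughout, let $p=c/(2(1-\tau))$, and return $C$ at the first moment when
\begin{equation}\label{stop}
pI_C^2=\sigma_C+hI_C .
\end{equation}
\item Lower $\tau$ continuously to $\eta$. Whenever some edges have $w_e=\tau$, hold $\tau$ fixed and extend $C$ continuously over them, outward from $r$.
\item Keeping $C$ fixed, lower $\tau$ continuously to $0$.
\item Raise $h$ continuously, adding to $C$ all points $x$ with $\delta_T(r,x)\le h$.
\end{enumerate}

Initially the left side of (\ref{stop}) is the larger. It is the smaller when $I_C=0$, because $\sigma_C\ge m_C^2/2$. If $I_C$ never vanishes, it is the smaller for large $h$. So the algorithm stops with $I_C>0$.

\begin{thm}\label{roam}
There is an absolute constant $K$ such that, for the roaming server and for every tree, arrival rate and price,
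$$\Fc\le\kappa F^*+K\min\big\{F^*,\sqrt{F^*/\lambda}\big\}.$$
\end{thm}
\begin{proof}
Assume $m_T>0$, since otherwise $\Fc=0$. The function $s_T$ is least at $r$, and $s_T(r)=\int_Tw_e\in[m_T/2,m_T]$. Every rule satisfies
$$\E S_j+R\ge\E d(M_{j-1},Y_j)\ge s_T(r).$$
Hence for $c\le1$ the core $\{r\}$, of cost $cs_T(r)$, is an optimal rule. Let $c>1$ and $\mu=\min\{1,m_T\}$, so that $\mu\le2F^*$.

Let $C,\tau,h,p$ be the final values in the algorithm, and write $I,\sigma,Q$ for $I_C,\sigma_C,Q_C$. Then $m_C\le\mu$ and $Q=pI-h$. Put
$$\theta(e)=\min\Big\{1,\frac{1-\tau}{1-w_e}\Big\}\ge\frac12,\qquad m'=m_\theta-m_C,\qquad\eps=m_\theta-1=m'-I .$$
We have $w_e\ge\tau$ on $C$ and $w_e\le\max\{\tau,\eta\}$ off $C$. So $\theta=1$ on $C$. Moreover $2p(1-w_e)\theta(e)$ is at most $c$ everywhere and at least $(1-\eta)c$ off $C$. Therefore
\begin{equation}\label{price}
p\,\delta_\theta\le c\,d,\qquad pm'\ge(1-\eta)cR_C .
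\end{equation}

\emph{The second moment.} Put $k=2\mu/\eta$, $H=h+k$ and $\Sigma=\E\zeta_H(\delta_\theta(Y,Y'))$. Write $\delta_\theta(Y,Y')=Z+Z'$, where $Z=\delta_C(Y,Y')$ and $Z'\ge0$ comes from $T\setminus C$.

The part of $Z$ directed toward $r$ is at most $\int_C2w_e\le2\mu$. The other part is at most $\delta_T(r,x)$ for some $x\in C$. This is at most $h$ if $x$ was added in Step 4. Otherwise $w_e\ge\eta$ on $[r,x]$, and it is at most $\mu/\eta$. So $Z\le H$, and $\zeta_H(Z+Z')\ge Z^2/2+ZZ'$.

Let $e\notin C$ and let $x$ be the nearest point of $C$. Then $\delta_C(r,x)\ge h$. If $Y'$ lies beyond $e$, then $Z=\delta_C(Y,x)$, and this vanishes if $Y$ also lies beyond $e$. Thus, by the triangle inequality,
$$\E\big[Z\,\one\{\text{the trip crosses $e$ away from }r\}\big]=w_e\E\delta_C(Y,x)\ge w_e(h-m_C).$$
Multiplying by $2(1-w_e)\theta(e)$ and integrating gives $\E ZZ'\ge(h-\mu)m'$. With (\ref{stop}) we get
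\begin{equation}\label{mom}
\Sigma-\eps H\ge\sigma+(h-\mu)m'+(h+k)(I-m')\ge pI^2-2km' .
\end{equation}

\emph{The lower bound.} We claim that, with an absolute implied constant,
\begin{equation}\label{claim}
Q+pm'\le\kappa F^*+O(k).
\end{equation}
It suffices to prove this with $F^*$ replaced by the cost $F$ of any rule with $F\le cs_T(r)$. Such a rule has $R\le m_T\le2m_\theta$. There are three cases.

If $m'\ge6I$, use Lemma~\ref{ahead}(a) with $\Phi(u)=pu$. By (\ref{price}), $cR\ge p(m'-I)$. So $Q+pm'\le p(I+m')\le\frac75cR\le\kappa F$.

If $m'<6I$ and $pI\le24k$, then $Q+pm'\le7pI=O(k)$.

Finally let $m'<6I$ and $pI>24k$. By (\ref{mom}),
$$\Sigma-\eps H\ge pI^2\Big(1-\frac{12k}{pI}\Big)\ge\frac{pI^2}2 .$$
Since $\sqrt{1-x}\ge1-x$ on $[0,1]$,
$$2\sqrt{p(\Sigma-\eps H)}-H+p\eps\ge Q+pm'-25k .$$
Call the right side $\kappa\Gamma$. If $\Gamma\le0$ we are done. Otherwise take $\Phi$ and $g$ from Lemma~\ref{test}. When $\eps>0$ we have $\eps\le5I$, $\Gamma\le5pI$ and $\Sigma\ge pI^2/2$. So in all cases $g$ has Lipschitz constant at most $51$, and
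$$g(U)\ge g(U_1)\ge g(U)-51D_1 .$$
Now (\ref{price}), Lemma~\ref{test} and parts (a) and (c) of Lemma~\ref{ahead} give
\begin{align*}
cR&\ge\E\big[\eps\varphi(U_1)+g(U_1)\zeta_H(D_2)/\Sigma\big]\\
&\ge\E\big[\eps\varphi(U_1)+g(U)\big]-204m_\theta\ \ge\ \Gamma-\E U_1-204m_\theta .
\end{align*}
Since $s_\theta$ is $1$-Lipschitz, $\E s_\theta(M_j)\le m_\theta+R$, so $\E U_1\le\E W_j+4m_\theta$. Also $m_\theta\le\min\{m_C+6I,m_T\}\le6\mu$. Hence $F\ge\Gamma-O(\mu)$, which proves (\ref{claim}).

\emph{The choice of $\eta$.} By Lemma~\ref{core} and $\sqrt{\mu Q}\le\eta Q+\mu/\eta$, followed by (\ref{price}) and (\ref{claim}),
$$F(C)\le(1+\eta)(Q+cR_C)+k\le\frac{1+\eta}{1-\eta}\,\kappa F^*+O(\mu/\eta).$$
Take $\eta=\sqrt{\mu/(8F^*)}\le\frac12$. Then $F(C)\le\kappa F^*+O(\sqrt{\mu F^*})$, and $\mu\le\min\{1,2F^*\}$.
\end{proof}

In \cite{ZF} the server is confined to a path $P$, built at a cost $\alpha_1|P|$. This version is covered as well.

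\begin{cor}
Let $F^*$ be the infimum of $\alpha_1|P|+F$ over all paths $P$ and all rules with meeting points in $P$. Let $\Fc$ be the infimum of $\alpha_1|P|+F(P)$ over all paths. Then the inequality of Theorem~\ref{roam} holds.
\end{cor}
\begin{proof}
Fix $P$ and move each address to its nearest point of $P$. This lowers the cost of every rule on $P$ by the same nonnegative amount. Apply Theorem~\ref{roam} to the tree $P$. Its cores are subpaths, which cost no more to build. Adding the nonnegative constants back to both costs preserves the inequality.
\end{proof}

\subsection{Extremal examples}
In this subsection both terms of Theorem~\ref{roam} are shown to be necessary. Branches without demand are deleted; by projection, this changes neither $\Fc$ nor $F^*$. The least value $w_0$ of $w_e$ is then attained on an edge $[x_0,y_0]$ whose far end $y_0$ is a leaf. Let $\omega=2w_0(1-w_0)d(x_0,y_0)$ be the load of this edge.

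Suppose that $m_T=1+\eps$ with $0<\eps\le\omega/2$; in particular $m_T\le2$. Write $D=\delta_T(Y,Y')$ and $\sigma=\frac12\E D^2\ge\frac12$. Let $z$ attain the maximum that defines $\kappa$, and put
$$b=\frac{z\sigma}\eps,\qquad\Gamma=\frac{(e^z-1)\sigma}\eps,\qquad p=\frac{(e^z-1-z)\sigma}{\eps^2},\qquad c=2(1-w_0)p .$$
Then $2\sqrt{p\sigma}+p\eps=\kappa\Gamma$. We use the test function of Brownian barrier control (compare \cite{HT}), given by
$$\Phi'=\varphi,\qquad\varphi(0)=0,\qquad\varphi'(u)=\big(e^{\eps(b-u)^+/\sigma}-1\big)/\eps .$$
It satisfies $\varphi=p$ on $[b,\infty)$, $0\le\varphi'\le e^z/\eps$, $1\le-\sigma\varphi''\le e^z$ on $(0,b)$, and
\begin{equation}\label{ode}
u+\eps\varphi(u)+\sigma\varphi'(u)=\Gamma+(u-b)^+ .
\end{equation}
Put $b_0=b-5\Delta$. The \emph{threshold rule} sets $M_j=x_0$ if $W_j>b_0$, $Y_j=y_0$ and $M_{j-1}\ne y_0$. In all other cases it sets $M_j=Y_j$.

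\begin{lem}\label{thr}
Consider a family of instances in which $\eps\to0$, $\omega$ is bounded away from zero and $\Delta=O(\sigma)$.
\begin{enumerate}
\item[(a)] Every core with $I=I_C>0$ satisfies
$$F(C)\ge\frac{\sigma-2\Delta\eps}I+p(\eps+I)-2\Delta\ge\kappa\Gamma-O(\Delta).$$
\item[(b)] For small $\eps$ the threshold rule has a stationary version, with $\Pr(W_j=0)=O(\eps)$ and
$$F\le\Gamma-\frac{\E D^3}{6\sigma}+\frac{e^z}\eps\E\big[s_T(M_{j-1})\one\{W_j=0\}\big]+o(\sigma)+O(1).$$
\end{enumerate}
\end{lem}
\begin{proof}
(a) Put $Z=\delta_C(Y,Y')\le D$. The omitted load is $\E(D-Z)=\eps+I$, so $cR_C\ge p(\eps+I)$. Also
\begin{equation}\label{loss}
\sigma-\sigma_C\le\E[D(D-Z)]\le2\Delta(\eps+I).
\end{equation}
Lemma~\ref{core} gives the first inequality. Minimizing over $I>0$ gives the second.

(b) For small $\eps$ we have $b_0>0$. Start the Markov chain $(W_j,M_{j-1})$ with an empty queue. Let $W_j'$ be the stationary wait, with the same arrivals, for the core obtained by deleting the edge $[x_0,y_0]$. While the waits exceed $b_0$, the server never enters that edge and leaves it at most once. Summing the recursion from the last wait not exceeding $b_0$ gives
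$$W_j\le b_0+2\Delta+W_j' .$$
The smaller core has idle fraction at least $\omega/2$. So Lemma~\ref{core} gives $\E((W_j-b_0)^+)^2=O(\Delta^2)$, uniformly in $j$. From any bounded set of states, the chain reaches $(0,y_0)$ in two steps with probability bounded below. Hence this state is positive recurrent, and a stationary version exists with the same moment bound.

Put $q=\E\delta_T(M_j,Y_j)$, so that $cR=pq$. By stationarity, $\E S_j=\E\delta_T(M_{j-1},M_j)=m_T-q$. Thus $\Pr(W_j=0)\le q$.

Use the notation of Lemma~\ref{ahead} with $\theta\equiv1$. If $W_j\le b_0$, then $U_1+D_2\le b$. Since $\varphi'$ is nonincreasing, Taylor's formula gives
$$\Phi(U_1+D_2)-\Phi(U_1)\le\varphi(U_1)D_2+\frac{\varphi'(U)D_2^2}2-\frac{D_2^3}{6\sigma}\one\{W_j\le b_0\}.$$
Also $\eps\varphi(U_1)\le\eps\varphi(U)+e^zD_1$ and $\varphi(U_1)\le e^zU_1/\eps$. Parts (b) and (c) of Lemma~\ref{ahead}, with (\ref{ode}), now yield
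\begin{equation}\label{up}
\begin{split}
\E U+\varphi(b_0)q\le{}&\Gamma+\E(U-b)^++2e^z-\Pr(W_j\le b_0)\frac{\E D^3}{6\sigma}\\
&+\frac{e^z}\eps\E\big[(s_T(M_{j-1})+2)\one\{W_j=0\}\big].
\end{split}
\end{equation}
The last term is at most $e^z(\Delta+2)q/\eps=o(p)q$, and $p-\varphi(b_0)=O(\Delta^2/\sigma)=O(\sigma)$. So (\ref{up}) gives $q=O(\Gamma/p)=O(\eps)$, and then $(p-\varphi(b_0))q=o(\sigma)$.

Next, $\Pr(W_j>b_0,\,M_{j-1}\ne y_0)=q/\omega$. Suppose instead that $W_j>b_0$ and $M_{j-1}=y_0$. With probability at least $\frac12(1-e^{-2\omega})$ we have $Y_j\ne y_0$ and $A_{j+1}\le d(x_0,y_0)$, and then $W_{j+1}>b_0$ and $M_j\ne y_0$. It follows that $\Pr(W_j>b_0)=O(\eps)$. By the Cauchy--Schwarz inequality,
$$\E(U-b)^+\le\E(W_j-b_0)^+=O(\Delta\sqrt\eps)=o(\sigma).$$
Since $\E D^3/\sigma\le4\Delta$ and $F\le\E U+1+pq$, the claim follows from (\ref{up}).
\end{proof}

\begin{thm}\label{every}
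Fix any tree with at least two vertices of positive weight. For either server, there is a sequence of arrival rates and prices along which $\lambda F^*\to\infty$ and $\Fc/F^*\to\kappa$.
\end{thm}
\begin{proof}
For the roaming server, choose $\lambda$ so that the rescaled tree has load $1+\eps$, and let $\eps\to0$. Then $\sigma,\Delta,\omega$ have positive limits and $\Gamma\to\infty$. Lemma~\ref{thr} gives $\Fc\ge\kappa\Gamma-O(1)$ and $F^*\le\Gamma+O(1)$. Theorem~\ref{roam} supplies the matching inequality.

For the returning server, let $D=2d(r,Y_j)$ and scale so that $\E D=1+\eps$. Define $\sigma,b,\Gamma,p,\varphi$ by the same formulas, and put $c=2p+1$. The proof of Lemma~\ref{thr}(a) applies with $Z=S_j$ and the Pollaczek--Khinchine formula, so $\Fc\ge\kappa\Gamma-O(1)$. Consider the rule with $M_j=r$ if $W_j>b$ and $M_j=Y_j$ otherwise. It has $W_j\le b+2\Delta$ and regenerates at $W_j=0$. By Lemma~\ref{bal} and (\ref{ode}),
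$$p\,\E(D-S_j)=\E[\Phi(W_j+D)-\Phi(W_j)-\varphi(W_j)]\le\Gamma+2\Delta-\E W_j .$$
Its cost $\E W_j+\frac12\E D+p\,\E(D-S_j)$ is therefore at most $\Gamma+O(1)$. Theorem~\ref{ret} supplies the matching inequality.
\end{proof}

One might expect that $\kappa$ bounds the ratio for the roaming server too. The following example shows that it does not.

\begin{thm}\label{second}
For the roaming server there are a constant $K'>0$ and instances on paths with three vertices, indexed by all small $w>0$, such that $\lambda F^*=\Theta(w^{-2})$ and
$$\Fc\ge\kappa F^*+K'\sqrt{F^*/\lambda}.$$
\end{thm}
\begin{proof}
Take the path $y_0,r,y_1$ with weights $w,\,1-3w,\,2w$. Let $\omega\le\frac14$ be a constant to be fixed below, and put $\eps=\omega w$. Choose the lengths so that $[r,y_0]$ has load $\omega$ and $[r,y_1]$ has load $1+\eps-\omega$. Then, for small $w$,
$$\delta_T(r,y_0)=\frac\omega w,\qquad\frac3{8w}\le\delta_T(r,y_1)\le\frac1{2w},\qquad\delta_T(y_i,r)\le2,\qquad D\le\frac1w .$$
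So $\sigma$ and $\Delta$ are $\Theta(1/w)$, and $\E D^3/(6\sigma)\ge a_1/w$. The implied constants and $a_1>0$ do not depend on $\omega$.

Under the threshold rule, $M_j=y_i$ only if $Y_j=y_i$. So $M_{j-1}=y_i$ and $W_j=0$ together require either $Y_{j-2}=Y_{j-1}=y_i$ or $A_j\ge d(r,y_i)\ge\omega/(2w)$. As $s_T(r)\le2$,
$$\E\big[s_T(M_{j-1})\one\{W_j=0\}\big]\le2\Pr(W_j=0)+\Delta\big(5w^2+e^{-\omega/(2w)}\big)=O(w).$$
For fixed $\omega$, Lemma~\ref{thr}(b) therefore gives
\begin{equation}\label{dyn}
F^*\le\Gamma-a_1/w+o(1/w).
\end{equation}

Now let $C$ be any core with $F(C)\le\kappa\Gamma$. By Lemma~\ref{thr}(a), $I=I_C\ge a_2\eps$ for small $w$, where $a_2>0$ does not depend on $\omega$. Let $\ell_0,\ell_1$ be the loads omitted from the two edges, so that $\ell_0+\ell_1=\eps+I$. Since $(1-w)/(1-2w)\ge1+w$,
$$cR_C\ge p(\eps+I)+pw\ell_1 .$$
We also sharpen (\ref{loss}). The omitted part of $[r,y_1]$ contributes at most $\ell_1/w$ to $\E[D(D-Z)]$. Counting both directions of travel, a unit of omitted length on $[r,y_0]$ contributes at most
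$$2w(1-w)(\omega/w+2)+2w^2m_T\le2w(1-w)(\omega/w+3).$$
Hence $\sigma-\sigma_C\le(\omega/w+3)\ell_0+\ell_1/w$, and Lemma~\ref{core} gives
$$F(C)\ge\frac\sigma I+p(\eps+I)-\Big(\frac\omega w+3\Big)\Big(1+\frac\eps I\Big)+\ell_1\Big(pw-\frac1{wI}\Big).$$
The first two terms sum to at least $\kappa\Gamma$. Moreover $pw=\Theta(\omega^{-2}w^{-2})$ with absolute constants, while $1/(wI)\le1/(a_2\omega w^2)$. Fix $\omega$ so small that the last term is nonnegative and $(1+1/a_2)\omega\le a_1/2$. Then
$$\Fc\ge\kappa\Gamma-a_1/(2w)-O(1).$$
With (\ref{dyn}), this gives $\Fc-\kappa F^*\ge a_1/(2w)$ for small $w$. Finally, $F^*=\Theta(\Gamma)=\Theta(w^{-2})$ by (\ref{dyn}) and Theorem~\ref{roam}.
\end{proof}

\section{Summary and conclusion}
In this paper a fixed queue core was compared with all stationary first come first served rules that choose the meeting point on arrival. For a returning server the worst ratio of the costs is exactly $\kappa\approx1.419$. For the roaming server of the stochastic queue core problem the ratio is bounded, and its supremum over instances with $\lambda F^*\ge L$ is $\kappa+\Theta(L^{-1/2})$ as $L\to\infty$. The constant $K$ was not optimized. The supremum over all roaming instances is finite and strictly larger than $\kappa$, but its exact value is not determined here.

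\begin{thebibliography}{99}\small
\bibitem{BE} J. Bergquist and A. N. Elmachtoub, Static pricing guarantees for queueing systems, \emph{Stochastic Systems} 16 (2026), 1--21.
\bibitem{BLC} O. Berman, R. C. Larson and S. S. Chiu, Optimal server location on a network operating as an $M/G/1$ queue, \emph{Oper. Res.} 33 (1985), 746--771.
\bibitem{BES} O. Besbes, A. N. Elmachtoub and Y. Sun, Static pricing: universal guarantees for reusable resources, arXiv:1905.00731.
\bibitem{CCY} G. P. Cachon, B. Cetin and S. H. Yu, Service location flexibility in dynamic vehicle routing, arXiv:2611.31596.
\bibitem{CH} E. G. Coffman and M. Hofri, A class of FIFO queues arising in computer systems, \emph{Oper. Res.} 26 (1978), 864--880.
\bibitem{FZ} J. Fathali and M. Zaferanieh, Stochastic queue core problem with an efficient length on a tree network, \emph{Kybernetika} 61 (2025), 185--201.
\bibitem{G} M. I. Gordin, The central limit theorem for stationary processes, \emph{Dokl. Akad. Nauk SSSR} 188 (1969), 739--741.
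\bibitem{HT} J. M. Harrison and M. I. Taksar, Instantaneous control of Brownian motion, \emph{Math. Oper. Res.} 8 (1983), 439--453.
\bibitem{K} J. F. C. Kingman, A martingale inequality in the theory of queues, \emph{Proc. Cambridge Philos. Soc.} 60 (1964), 359--361.
\bibitem{Ku} H. J. Kushner, \emph{Approximation and Weak Convergence Methods for Random Processes}, MIT Press, 1984.
\bibitem{MS} C. A. Morgan and P. J. Slater, A linear algorithm for a core of a tree, \emph{J. Algorithms} 1 (1980), 247--258.
\bibitem{MFSM} M. Moshtagh, J. Fathali, J. M. Smith and N. Mahdavi-Amiri, Finding an optimal core on a tree network with $M/G/c/c$ state-dependent queues, \emph{Math. Methods Oper. Res.}, doi:10.1007/s00186-018-0651-3.
\bibitem{N} P. Naor, The regulation of queue size by levying tolls, \emph{Econometrica} 37 (1969), 15--24.
\bibitem{ZF} M. Zaferanieh and J. Fathali, The stochastic queue core problem on a tree, arXiv:1701.01812.
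\end{thebibliography}
\end{document}
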